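\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE \bf The Asymptotic Cost of Obstacle Avoidance for Nonholonomic Systems with a Regular Derived Flag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}

\begin{abstract}
We determine the least control effort with which a smooth driftless system can pass through a corridor of small Euclidean radius $\rho$ around a given path. The system is bracket generating of any degree, with independent control vector fields and a derived flag of constant ranks. The effort is of order $\rho^{-k}$, where $k$ is the index of the first member of the derived flag tangent to the path. When $k$ is the length $H$ of the flag, we find the exact asymptotic constant from a convex variational problem and show that the least number of maneuvers is of order $\rho^{-H-1}$. These exponents can be exponentially smaller than those of sub-Riemannian complexity theory, which are set by the degree of nonholonomy. For a vehicle with $q$ trailers, the Fibonacci exponent $F_{q+3}$ in the maneuver count is replaced by $q+2$. Without the constant rank assumption, we construct an explicit sampled feedback that follows the gradient flow of a potential function with accuracy $O(\rho)$ on finite time intervals, using controls of size $O(\rho^{-H})$.
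\end{abstract}

\newpage
\section{Introduction}
A nonholonomic system satisfying the Lie algebra rank condition can follow any path with any accuracy. Therefore, in an open free space, the nonholonomic constraints do not affect whether a target can be reached. They affect the cost of reaching it, which grows without bound as the obstacles close in on a nonadmissible path. The rate of this growth is a basic question of nonholonomic motion planning, going back to the analysis of car parking in~\cite{LJTM}.

The existing theory measures the distance to the obstacles in the sub-Riemannian metric~\cite{BJR,Jean01,Jean03}. For an equiregular system and a path that requires brackets of length $r$, the effort needed inside the sub-Riemannian tube of radius $\rho$ is of order $\rho^{1-r}$, or $\rho^{-r}$ elementary moves; see~\cite[Theorem~1.1]{JP}. Exact constants have been obtained for special classes, notably one-step bracket generating systems and two-input systems of low dimension~\cite{GZa,BG}. Systems with drift are treated in~\cite{JP,MP}. On the feedback side, Grushkovskaya and Zuyev~\cite{GZ18} constructed oscillating controls that avoid obstacles by approximating a gradient flow, for systems with brackets of length at most three (see also~\cite{GZ23}). They measure clearance in the Euclidean metric and leave systems of higher degree for future work.

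Euclidean clearance is what the geometry of the obstacles provides, and a Euclidean tube leaves more room than a sub-Riemannian one. We show that this room changes the exponent: the cost depends on the \emph{nesting depth} of the required brackets, and not on their length. The contribution of this paper is threefold. First, when the derived flag has constant ranks, we find the order of the optimal effort for every embedded $C^2$ path, and its exact asymptotics for every such path that is not everywhere tangent to the last proper member of the flag. Second, we prove upper bounds on the effort and the number of maneuvers for all smooth bracket generating systems and arbitrary obstacles. Third, we realize the bound on the effort by an explicit feedback. The second degree systems of~\cite{GZ18} turn out to be the last class for which depth and length always give the same exponent.

Below we state the problem and fix the notation. Section~2 contains the main result, and Section~3 applies it to examples. The proofs are collected in the Appendix.

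\subsection{Problem statement \& Main idea}
Consider the system
\begin{equation}\label{Sigma}
\dot x=\sum_{i=1}^m u_if_i(x),\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
with $f_i\in C^\infty(\R^n;\R^n)$, and fix a compact workspace $\mathcal W\subset\R^n$. The \emph{effort} of an integrable control is $\int|u(t)|\,dt$. Since there is no drift, minimizing the effort is the same as minimizing the time under the constraint $|u|\le1$.

For a curve $\gamma:[0,\ell]\to\mathcal W$, put
$$
T_\rho=\{x\in\R^n:\dist(x,\gamma([0,\ell]))<\rho\}.
$$
If $\gamma$ runs in a free space $D\subset\mathcal W$ at distance at least $\rho$ from $\partial D$, then every motion in $T_\rho$ is collision-free. In the worst case, that of a narrow corridor, $T_\rho$ is all the space available.

Let $J_\rho(\gamma)$ be the infimum of the effort over the controls that steer~\eqref{Sigma} from $\gamma(0)$ to $\gamma(\ell)$ inside $T_\rho$. Let $M_\rho(\gamma)$ be the least number of pieces (\emph{maneuvers}) of a piecewise constant control that does so. We study the following problem: \emph{find the behavior of $J_\rho(\gamma)$ and $M_\rho(\gamma)$ as $\rho\to0$, and construct a feedback whose effort has the optimal order.}

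The main idea is as follows. A loop of size $\rho$ along $f_1,f_2$ moves the state by $\rho^2$ along $[f_1,f_2]$. The usual constructions of higher brackets use this small displacement at once. In $T_\rho$, however, the loop can first be repeated about $1/\rho$ times, until the displacement has size $\rho$. The bracket then acts as a new control vector field which is $1/\rho$ times more expensive. For instance, a unit displacement along $[[f_1,f_2],[f_3,f_4]]$ costs $\rho^{-2}$ instead of $\rho^{-3}$. To see that nothing better is possible, and to find the constant, we study the optimal cost function at the scale $\rho$.

Nested averaging is classical~\cite{Liu}, and our recursion with square roots resembles the balanced commutators of the Solovay--Kitaev algorithm~\cite{DN}. The lower bound uses correctors, as in the reiterated homogenization of Hamilton--Jacobi equations~\cite{ABM}.

\subsection{Preliminaries}
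\paragraph{Notations and definitions}
Norms $|\cdot|$ and distances are Euclidean. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$ for all small $\rho$. Vector fields act on functions as derivations, and $[f,g]=Dg\,f-Df\,g$.

\emph{Formal brackets} and their \emph{depth} $h$ are defined recursively: the indices $1,\dots,m$ have depth $0$, and $h([I,J])=1+\max\{h(I),h(J)\}$. We put $f_{[I,J]}=[f_I,f_J]$ and denote the finite set of formal brackets of depth at most $k$ by $S_k$. The \emph{derived flag} of~\eqref{Sigma} is
$$
E_0(x)\subset E_1(x)\subset\dots,\qquad E_k(x)={\rm span}\{f_I(x):I\in S_k\}.
$$
It should be distinguished from the Lie flag, which is defined by the length of brackets~\cite{PR}. A \emph{section} of $E_k$ is a smooth local vector field with values in $E_k$.

A \emph{path} is an injective $C^2$ curve $\gamma:[0,\ell]\to{\rm int}\,\mathcal W$ with $|\dot\gamma|=1$ and $\ell>0$. Its \emph{level} is the least $k$ such that $\dot\gamma(t)\in E_k(\gamma(t))$ for all $t$.

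Feedback solutions are understood in the sampling sense, as in~\cite{GZ18}.
\begin{definition}
Let $t_j=j\varepsilon$. A $\pi_\varepsilon$-solution of~\eqref{Sigma} with a feedback $u(t,x)$ is a trajectory generated by the control $u(t,x(t_j))$ on each interval $[t_j,t_{j+1})$, $j\ge0$.
\end{definition}

\section{Main result}
The first assumption is the rank condition, written in terms of depth.
\begin{assumption}\label{A1}
There is an $H\ge1$ such that $E_H(x)=\R^n$ near $\mathcal W$.
\end{assumption}
The second one, regularity of the derived flag, is used in Theorem~\ref{thm_main} but not in Theorems~\ref{thm_upper} and~\ref{thm_fb}.
\begin{assumption}\label{A2}
Near $\mathcal W$, the fields $f_1,\dots,f_m$ are linearly independent, each $\dim E_k(x)$ is constant, and $\dim E_{H-1}<n$.
\end{assumption}
The Lie flag may still be singular. If $r$ is the largest degree of nonholonomy on $\mathcal W$, counted as the length of brackets, then $\log_2r\le H\le r-1$.

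Under Assumption~\ref{A2}, the sections of $E_k$ are the combinations of the $f_I$, $I\in S_k$, with smooth coefficients. Hence, at each point $p$, the formula
$$
b_k\big(Y(p),Y'(p)\big)=[Y,Y'](p)\ \ {\rm mod}\ E_k(p),
$$
where $Y,Y'$ are sections of $E_k$, defines a skew-symmetric bilinear map. Its values span $E_{k+1}(p)/E_k(p)$. For a unit vector $\tau$, put
$$
K(p,\tau)=\{y\in E_{H-1}(p):\dist(y,\R\tau)<1\}.
$$
This is a bounded ellipsoid if $\tau\notin E_{H-1}(p)$.

\begin{definition}\label{def_cascade}
A cascade on $K=K(p,\tau)$ is a sequence of smooth maps $\alpha_j:K\to E_j(p)^*$, $j=0,\dots,H$, such that $\alpha_H=\lambda$ is a constant covector and, for $0\le j<H$,
\begin{equation}\label{cascade}
\begin{aligned}
&\alpha_{j+1}=0\quad\text{on }E_j(p),\\
&\partial_v\alpha_j(w)-\partial_w\alpha_j(v)=\alpha_{j+1}\big(b_j(v,w)\big)\quad\text{for }v,w\in E_j(p).
\end{aligned}
\end{equation}
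With $\|\alpha_0\|^2=\sum_{i=1}^m\alpha_0(f_i(p))^2$, we define
\begin{equation}\label{Phi}
\Phi(p,\tau)=\sup\big\{\lambda(\tau):(\alpha_j)\text{ is a cascade with }\|\alpha_0\|\le1\text{ on }K\big\}.
\end{equation}
\end{definition}
Equations~\eqref{cascade} are linear with constant coefficients. Thus~\eqref{Phi} is a convex problem, and it involves the system only through $f_i(p)$, the flag, and the maps $b_j$ at $p$.

\begin{theorem}\label{thm_main}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\gamma$ be a path of level $k$. Then:
\begin{itemize}
\item[(a)] $J_\rho(\gamma)\asymp\rho^{-k}$;
\item[(b)] $\Phi(p,\tau)$ is finite, it is positive if and only if $\tau\notin E_{H-1}(p)$, and
\begin{equation}\label{limit}
\lim_{\rho\to0}\rho^HJ_\rho(\gamma)=\int_0^\ell\Phi\big(\gamma(t),\dot\gamma(t)\big)\,dt;
\end{equation}
\item[(c)] if $k=H$, then $M_\rho(\gamma)\asymp\rho^{-H-1}$.
\end{itemize}
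\end{theorem}

The worst-case upper bounds are uniform in the curve, and hence in the obstacles.
\begin{theorem}\label{thm_upper}
Let Assumption~\ref{A1} hold. There are $C,\rho_0>0$, depending only on the system, $H$, and $\mathcal W$, such that
$$
J_\rho(\gamma)\le C(\ell+\rho)\rho^{-H},\qquad M_\rho(\gamma)\le C(\ell+\rho)\rho^{-H-1}
$$
for every rectifiable curve $\gamma$ of length $\ell$ in $\mathcal W$ and all $\rho\in(0,\rho_0]$. A single control satisfies both bounds.
\end{theorem}

We now describe the controls. For controls $w_1,\dots,w_s$ on $[0,1]$, the concatenation $w_1*\dots*w_s$ is the control equal to $s\,w_j(st-j+1)$ on $[\frac{j-1}s,\frac js)$. The reversed control is $w^-(t)=-w(1-t)$. Let $e_i$ be the standard basis of $\R^m$, and let $\chi(t)=2\sin^2\pi t$. For an integer $N\ge1$ and $a\in[-1,1]$, define
\begin{equation}\label{phi}
\begin{aligned}
\phi^N_i(a)&=\frac aN\,\chi\,e_i,\\
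\phi^N_{[I,J]}(a)&=\Big(\phi^N_I(a')*\phi^N_J(a'')*\phi^N_I(a')^-*\phi^N_J(a'')^-\Big)^{*N},
\end{aligned}
\end{equation}
where $a'={\rm sign}(a)\sqrt{|a|}$, $a''=\sqrt{|a|}$, and $*N$ denotes the concatenation of $N$ copies. For a vector $a=(a_I)_{I\in S_H}$, let $\phi^N(a)$ be the concatenation of the $\phi^N_I(a_I)$ in a fixed order, extended $1$-periodically. Put
$$
\mathcal F(x)=\big(f_I(x)\big)_{I\in S_H},\qquad \mathcal F^+=\mathcal F^T(\mathcal F\mathcal F^T)^{-1},
$$
and choose $c_0\in(0,1]$ with $c_0\|\mathcal F^+\|\le1$ on $\mathcal W$.

Let $D\subset\mathcal W$ be a compact free space, and let $P$ be a potential function of class $C^2$ near $D$. Take $\nu>0$ with $\nu|\nabla P|\le c_0$ on $D$, and set
\begin{equation}\label{cont}
u^\varepsilon(t,x)=\frac1\varepsilon\,\phi^N\big({-\nu}\mathcal F^+(x)\nabla P(x)\big)\Big(\frac t\varepsilon\Big),\qquad\varepsilon=\frac1N.
\end{equation}
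This feedback is continuous in $(t,x)$ and $\varepsilon$-periodic in $t$.

\begin{theorem}\label{thm_fb}
Let Assumption~\ref{A1} hold, and let $D,P,\nu$ be as above. There are $c,C>0$ with the following property. Suppose that $x^0\in D$ and that the set $D_0=\{x\in D:P(x)\le P(x^0)\}$ lies at a distance $d_0>0$ from $\partial D$. Then, for every $\varepsilon=1/N\le cd_0$, the $\pi_\varepsilon$-solution of~\eqref{Sigma},~\eqref{cont} with $x(0)=x^0$ exists on $[0,\infty)$, and:
\begin{itemize}
\item[(a)] $x(t)\in{\rm int}\,D$ for all $t\ge0$, and $x(t)\to Z_0=\{x\in D_0:\nabla P(x)=0\}$ as $t\to\infty$;
\item[(b)] $|x(t)-\bar x(t)|\le Ce^{Ct}\varepsilon$, where $\dot{\bar x}=-\nu\nabla P(\bar x)$, $\bar x(0)=x^0$;
\item[(c)] the control is bounded by $C\varepsilon^{-H}$. If all critical points of $P$ in $D$ are nondegenerate, the total effort on $[0,\infty)$ is also at most $C\varepsilon^{-H}$.
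\end{itemize}
\end{theorem}
The proofs of Theorems~\ref{thm_main}--\ref{thm_fb} are given in the Appendix.

\begin{remark}
Suppose that Assumption~\ref{A2} holds and that an arc of $\bar x$ has level $H$. Then no control can follow this arc with accuracy $O(\varepsilon)$ and effort $o(\varepsilon^{-H})$. Indeed, by Theorem~\ref{thm_upper} the end points can be corrected with effort $O(\varepsilon^{1-H})$, and then Theorem~\ref{thm_main} applies. Thus the order achieved by~\eqref{cont} is optimal even among open-loop controls.
\end{remark}

\section{Examples}
\paragraph{Second degree systems}
If brackets of length three are necessary and sufficient, then $H=2$. The controls of~\cite{GZ18} have amplitude $\varepsilon^{-2/3}$ and produce deviations of order $\rho=\varepsilon^{1/3}$. By Theorem~\ref{thm_main}, the resulting order $\rho^{-2}$ cannot be improved along paths of level $2$ when Assumption~\ref{A2} holds. This covers the rolling disc considered there, whose derived flag has ranks $2,3,4$.

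\paragraph{A chain of iterated integrals}
Let $X$ be an upper triangular $(m+1)\times(m+1)$ matrix with unit diagonal, $m\ge2$, and let $e_{ij}$ denote the matrix units. Consider
$$
\dot X=X\sum_{i=1}^mu_ie_{i,i+1}.
$$
Brackets of length $l$ span the fields $Xe_{i,i+l}$, so the system is equiregular with $r=m$. On the other hand, $[e_{ij},e_{jl}]=e_{il}$ for $i<j<l$, which gives
$$
E_k={\rm span}\{Xe_{i,i+l}:1\le l\le2^k\},\qquad H=\lceil\log_2m\rceil.
$$
Changing only the corner entry of $X$ requires an effort of order $\rho^{-(m-1)}$ in a sub-Riemannian tube. In a Euclidean tube, the order is $\rho^{-\lceil\log_2m\rceil}$. The exponents first differ at $m=4$.

\paragraph{Vehicle with trailers}
Consider a unicycle towing $q$ trailers with unit hitches. Let $(\xi_1,\xi_2)$ be the position of the last trailer, and let $\theta_0,\dots,\theta_q$ be the headings, counted from the last trailer. Put
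$$
\begin{aligned}
g_0&=\cos\theta_0\,\partial_{\xi_1}+\sin\theta_0\,\partial_{\xi_2},\\
g_j&=\cos(\theta_j-\theta_{j-1})\,g_{j-1}+\sin(\theta_j-\theta_{j-1})\,\partial_{\theta_{j-1}}.
\end{aligned}
$$
The control vector fields are $f_1=g_q$ and $f_2=\partial_{\theta_q}$. The pair $g_j$, $[\partial_{\theta_j},g_j]$ is a rotation of the pair $g_{j-1}$, $\partial_{\theta_{j-1}}$. This gives the known formula (cf.~\cite{PR})
$$
E_k={\rm span}\{g_{q-k},\partial_{\theta_{q-k}},\dots,\partial_{\theta_q}\},\quad 0\le k\le q,\qquad E_{q+1}=\R^{q+3}.
$$
So both assumptions hold at \emph{all} configurations, with $H=q+1$. A path has level $H$ exactly when the last trailer slips sideways somewhere along it. For every such path,
$$
J_\rho(\gamma)\asymp\rho^{-(q+1)},\qquad M_\rho(\gamma)\asymp\rho^{-(q+2)}.
$$
In contrast, the degree of nonholonomy reaches the Fibonacci number $F_{q+3}$ at the most singular configurations~\cite{Jean96}, where the sub-Riemannian count is $\rho^{-F_{q+3}}$. For ten trailers, the exponent $233$ is replaced by $12$.

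Let us evaluate~\eqref{limit} for a sideways translation of the straight vehicle: $\theta_j=0$ and $\tau=\partial_{\xi_2}$. Here $K$ is the unit ball in the variables $(\xi_1,\theta_0,\dots,\theta_q)$. A cascade has the form $\alpha_k=a_k\,d\theta_{q-k}$ for $1\le k\le q$. With $a_{q+1}=\lambda(\tau)$, equations~\eqref{cascade} become
$$
\partial_{\xi_1}a_k=-a_{k+1},\qquad\partial_{\theta_j}a_k=0\ \ (j>q-k),\qquad d\alpha_0=a_1\,d\theta_q\wedge d\xi_1,
$$
where $d$ acts in the variables $(\xi_1,\theta_q)$. On the unit disc $K\cap E_0$, the function $a_1$ is therefore a polynomial in $\xi_1$ with leading term $(-1)^q\lambda(\tau)\xi_1^q/q!$. Conversely, any such polynomial and any corresponding $\alpha_0$ on the disc define a cascade independent of the other variables. Hence
$$
\lim_{\rho\to0}\rho^{q+1}J_\rho(\gamma)=\frac{q!\,\ell}{\kappa_q},\qquad\kappa_q=\inf_\alpha\ \sup_{\xi^2+\theta^2<1}|\alpha(\xi,\theta)|.
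$$
The infimum is over smooth $1$-forms with $d\alpha=w(\xi)\,d\xi\wedge d\theta$ for some monic polynomial $w$ of degree $q$. For $q=0$, Stokes' formula and the form $\frac12(\xi\,d\theta-\theta\,d\xi)$ give $\kappa_0=1/2$. In general, a multiple of the Chebyshev polynomial of degree $q+1$ in $\xi$, times $d\theta$, gives $\kappa_q\le2^{-q}/(q+1)$. So the limit is at least $2^q(q+1)!\,\ell$.

\section{Conclusions}
Theorem~\ref{thm_main} shows that, for systems with a regular derived flag, the cost of passing through a narrow Euclidean corridor is governed by this flag and its bracket maps. The degree of nonholonomy can overestimate the exponent exponentially. Theorems~\ref{thm_upper} and~\ref{thm_fb} provide explicit controls for systems of any degree, and these have the optimal worst-case order in the regular case.

Some questions remain. For a derived flag of nonconstant rank we prove only upper bounds. For paths of level $k<H$ we determine the order of the effort but not the constant. Finally, the feedback~\eqref{cont} is not claimed to attain the constant in~\eqref{limit}, and, as in~\cite{GZ18}, it ensures convergence only to the critical set of the potential.

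\section*{APPENDIX}
We begin with the controls~\eqref{phi}. A \emph{pulse} is a rescaled copy of $\pm\chi e_i$. We write $\vartheta=2^{-H}$.

\begin{lemma}\label{lemma_step}
Let Assumption~\ref{A1} hold. There are $C_1,N_0$ such that, for $p\in\mathcal W$, $|v|\le c_0$, and $N\ge N_0$, the control $w=\phi^N(\mathcal F^+(p)v)$ consists of at most $C_1N^H$ pulses on $[0,1]$, and $|w|\le C_1N^{H-1}|v|^\vartheta$. Its trajectory with $x(0)=p$ satisfies
\begin{equation}\label{step}
\Big|x(1)-p-\frac vN\Big|\le\frac{C_1|v|}{N^2},\qquad\max_{0\le t\le1}|x(t)-p|\le\frac{C_1|v|^\vartheta}N.
\end{equation}
\end{lemma}
\emph{Proof.} We multiply the $f_i$ by a compactly supported function equal to $1$ near $\mathcal W$. By the second estimate in~\eqref{step}, this does not affect the trajectories for large $N$. Let $\|\cdot\|_l$ be the $C^l$ norm on $\R^n$.

It follows directly from~\eqref{phi} that, for $h=h(I)$, the control $\phi^N_I(a)$ has at most $(4N)^h$ pulses and is bounded by $2(4N)^h|a|^{2^{-h}}/N$. Let $\Psi_I(a)$ be its time-one flow map. We claim that, for every $l$ and all large $N$, uniformly in $a\in[-1,1]$,
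\begin{equation}\label{ind}
\Big\|\Psi_I(a)-{\rm id}-\frac aNf_I\Big\|_l\le\frac{C|a|}{N^2},
\end{equation}
and that the trajectories stay within $C|a|^{2^{-h}}/N$ of their initial points.

For $h=0$, this is Taylor's formula, since $\int_0^1\chi\,dt=1$. Suppose that the claim holds for $I$ and $J$. Write
$$
\Psi_1=\Psi_I(a')={\rm id}+U_1,\qquad\Psi_2=\Psi_J(a'')={\rm id}+U_2,\qquad\delta=\sqrt{|a|}/N.
$$
Then $U_1,U_2=O(\delta)$ in every $C^l$ norm. Taylor's formula gives, again in every $C^l$ norm,
$$
\begin{aligned}
\Psi_2\circ\Psi_1-\Psi_1\circ\Psi_2&=(U_2\circ\Psi_1-U_2)-(U_1\circ\Psi_2-U_1)\\
&=[U_1,U_2]+O(\delta^3)=\frac a{N^2}f_{[I,J]}+O\Big(\frac{|a|}{N^3}\Big).
\end{aligned}
$$
A reversed control generates the inverse map. Thus one block of four controls in~\eqref{phi} generates $\Theta=G\circ\Psi_2\circ\Psi_1$, where $G=(\Psi_1\circ\Psi_2)^{-1}={\rm id}+O(\delta)$. Subtracting ${\rm id}=G\circ\Psi_1\circ\Psi_2$ and applying the integral mean value formula to $G$, we obtain
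$$
X:=\Theta-{\rm id}=\frac a{N^2}f_{[I,J]}+O\Big(\frac{|a|}{N^3}\Big).
$$
Next, $\Theta^j-{\rm id}=\sum_{i<j}X\circ\Theta^i$, and $\|X\circ\Theta^i\|_l\le C\|X\|_l$ as long as $\|\Theta^i-{\rm id}\|_l\le1$. For large $N$, induction on $j$ yields
$$
\|\Theta^j-{\rm id}\|_l\le C|a|/N,\qquad j\le N.
$$
Consequently, $\|X\circ\Theta^i-X\|_l\le C\|X\|_{l+1}|a|/N\le C|a|/N^3$. Hence $\Theta^N={\rm id}+NX+O(|a|/N^2)$, which is~\eqref{ind} for $[I,J]$. Between two consecutive points $\Theta^j(x)$, the trajectory consists of four arcs covered by the induction hypothesis, two of them traversed backwards. This gives the bound on the deviation and proves the claim.

The lemma follows by composing the finitely many maps $\Psi_I(a_I)$, since $\sum_Ia_If_I(p)=v$ and $|a_I|\le\min\{1,C|v|\}$. \hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{thm_upper}.}
Take $N=\lceil2C_1/\rho\rceil$ with $\rho$ small, and let $p\in\mathcal W$. The trajectories of Lemma~\ref{lemma_step} stay within $\rho/2$ of $p$. Write $N(x(1)-p)=v+e(v)$. The map $e$ is continuous on the ball $|v|\le c_0$, and $|e|\le c_0/2$ there. If $|p'-p|\le c_0/(2N)$, then $v\mapsto N(p'-p)-e(v)$ maps this ball into itself. By Brouwer's theorem it has a fixed point, for which $x(1)=p'$.

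Replacing each pulse by a constant control with the same integral only reparametrizes the trajectory. So $p$ is steered to $p'$ with effort at most $C\rho^{1-H}$ and at most $C\rho^{-H}$ maneuvers. It remains to divide $\gamma$ into at most $2N\ell/c_0+1$ arcs of length at most $c_0/(2N)$. \hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{thm_fb}.}
Put $x^j=x(j\varepsilon)$, $P_j=P(x^j)$, and $z_j=|\nabla P(x^j)|$. Suppose that $x^j\in D_0$. Since $d_0\le{\rm diam}\,\mathcal W$, the condition $\varepsilon\le cd_0$ with small $c$ makes Lemma~\ref{lemma_step} applicable. It gives
\begin{equation}\label{euler}
x^{j+1}=x^j-\varepsilon\nu\nabla P(x^j)+O(\varepsilon^2z_j),\qquad|x(t)-x^j|\le C\varepsilon z_j^\vartheta<d_0
\end{equation}
for $t\in[t_j,t_{j+1}]$. Thus this part of the solution lies in a ball contained in ${\rm int}\,D$. For small $c$, Taylor's formula in this ball yields
\begin{equation}\label{decay}
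\tfrac12\nu\varepsilon z_j^2\le P_j-P_{j+1}\le2\nu\varepsilon z_j^2.
\end{equation}
Hence $x^{j+1}\in D_0$, and by induction the solution is global and collision-free. By~\eqref{decay}, $z_j\to0$. Since $D_0$ is compact, $x^j\to Z_0$, and then $x(t)\to Z_0$ by~\eqref{euler}. This proves~(a).

The first relation in~\eqref{euler} is Euler's scheme for the gradient system, with local error $O(\varepsilon^2)$. The solution $\bar x$ stays in $D_0$, and $\nabla P$ is Lipschitz on $D$. So~(b) follows from the discrete Gr\"onwall inequality.

By Lemma~\ref{lemma_step}, the control on $[t_j,t_{j+1})$ is bounded by $C\varepsilon^{-H}z_j^\vartheta$. It remains to bound $\sum_j\varepsilon z_j^\vartheta$ when the critical points are nondegenerate. Let $\Delta(s)$ be the distance from $s\in\R$ to the finite set of critical values of $P$ in $D$. Nondegeneracy and compactness give $\Delta(P(x))\le C|\nabla P(x)|^2$ on $D$. By~\eqref{decay}, we then have $\Delta(s)\le Cz_j^2$ for all $s\in[P_{j+1},P_j]$. If $z_j\ne0$, it follows that
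$$
\varepsilon z_j^\vartheta\le C(P_j-P_{j+1})z_j^{\vartheta-2}\le C\int_{P_{j+1}}^{P_j}\Delta(s)^{\vartheta/2-1}\,ds.
$$
The integrand is integrable over $[\min_DP,\max_DP]$, so summation over $j$ proves~(c). \hfill$\square$

\medskip
From now on, both assumptions are in force. For a fixed point $p$ and a vector field $Y$, we write $Y^\rho(y)=Y(p+\rho y)$. Then $[Y^\rho,Y'^\rho]=\rho[Y,Y']^\rho$. Hence, for any function or distribution $v_\rho(y)$, the quantities $A_j(Y)=\rho^jY^\rho v_\rho$ satisfy
\begin{equation}\label{key}
A_{j+1}(Y)=\rho A_j(Y),\qquad A_{j+1}([Y,Y'])=Y^\rho A_j(Y')-Y'^\rho A_j(Y).
\end{equation}
Equations~\eqref{cascade} are the limit of these identities as $\rho\to0$. The next lemma shows that, conversely, each solution of~\eqref{cascade} comes from a family $v_\rho$.

\begin{lemma}\label{lemma_corr}
Let $1\le k\le H$, and let $\lambda\in(\R^n)^*$ vanish on $E_{k-1}(p)$. Put $\alpha_k=\lambda|_{E_k(p)}$. Let $\Omega=\{y\in\R^n:Q(y)<1\}$, where $Q$ is a nonnegative quadratic form.
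\begin{itemize}
\item[(i)] Suppose that smooth maps $\alpha_j:\Omega\to E_j(p)^*$, $0\le j<k$, satisfy~\eqref{cascade} for $0\le j<k$. Then there are $G_j\in C^\infty(\Omega)$ such that the function
$$
v_\rho(y)=\rho^{-k}\lambda(y)+\sum_{j=0}^{k-1}\rho^{-j}G_j(y)
$$
satisfies $f_i^\rho v_\rho=\alpha_0(f_i(p))+O(\rho)$ uniformly on compact subsets of $\Omega$.
\item[(ii)] For $\Omega=\R^n$, such maps $\alpha_j$ exist.
\end{itemize}
\end{lemma}
\emph{Proof.} We use the Poincar\'e lemma along a subspace $E\subset\R^n$. Call a smooth map $\omega:\Omega\to E^*$ \emph{closed} if $\partial_v\omega(w)=\partial_w\omega(v)$ for $v,w\in E$. Choose a projection $\Pi$ onto $E$ whose kernel is $Q$-orthogonal to $E$. For $y\in\Omega$, the segment from $y-\Pi y$ to $y$ lies in $\Omega$. If $\omega$ is closed, its integral $G(y)$ over this segment is smooth in $y$ and satisfies $\partial_vG=\omega(v)$ for $v\in E$.

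(i) We add the terms of $v_\rho$ one at a time and prove the following statement by descending induction on $j$:
\begin{quote}
$(*_j)$ For every section $Y$ of $E_j$, the function $A_j(Y)$ of $(\rho,y)$ extends smoothly to $\rho=0$, with value $\alpha_j(Y(p))$.
\end{quote}
The function $v_\rho=\rho^{-k}\lambda(y)$ satisfies $(*_k)$, because $A_k(Y)=\lambda(Y(p+\rho y))$.

Assume $(*_{j+1})$, and let $Y$ be a section of $E_j$. Since $\alpha_{j+1}$ vanishes on $E_j(p)$, the function $A_j(Y)=A_{j+1}(Y)/\rho$ is smooth up to $\rho=0$. Expanding $Y$ in a local frame of $E_j$, we see that its value at $\rho=0$ is $\beta(Y(p))$ for some smooth $\beta:\Omega\to E_j(p)^*$. Setting $\rho=0$ in~\eqref{key} gives
\begin{equation}\label{beta}
\partial_v\beta(w)-\partial_w\beta(v)=\alpha_{j+1}\big(b_j(v,w)\big),\qquad v,w\in E_j(p).
\end{equation}
So $\alpha_j-\beta$ is closed, and it equals $dG_j$ on $E_j(p)$ for some $G_j$. Adding $\rho^{-j}G_j$ to $v_\rho$ yields $(*_j)$. Finally, $(*_0)$ is the required assertion.

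(ii) We run the same induction and choose $\alpha_j$ once $\beta$ is known. For $j\ge1$, the map $b_j$ vanishes on pairs of vectors from $E_{j-1}(p)$. By~\eqref{beta}, the restriction of $\beta$ to $E_{j-1}(p)$ is closed, so it equals the restriction of some $dG$. Then $\alpha_j=\beta-dG|_{E_j(p)}$ vanishes on $E_{j-1}(p)$ and satisfies~\eqref{beta} in place of $\beta$. For $j=0$, take $\alpha_0=\beta$. \hfill$\square$

\medskip
For paths of level $k<H$ we also need the following known result.
\begin{lemma}[{\cite[Theorem~4]{NSW}}]\label{lemma_NSW}
Let a finite family of smooth vector fields be bracket generating near a compact set. There are $C,\delta_0>0$ with the following property. Suppose that a point of the set can be steered to another point with effort at most $\delta^2$, $\delta\le\delta_0$, using the fields and their pairwise brackets as control vector fields. Then it can be steered to that point with effort at most $C\delta$ using the fields alone.
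\end{lemma}
This is a case of the local equivalence between the control distance and the distance in which a bracket of length $l$ has weight $l$.

\medskip
\emph{Proof of Theorem~\ref{thm_main}.} We divide the proof into six steps. It suffices to argue along an arbitrary fixed sequence $\rho\to0$, and all limits in $\rho$ are taken along it.

\emph{Step~1. Properties of $\Phi$.}
The values of $b_j$ span $E_{j+1}(p)/E_j(p)$. By~\eqref{cascade}, the components of $\alpha_{j+1}$ are therefore fixed linear combinations of first derivatives of $\alpha_j$. Thus the constant $\lambda$ is obtained from $\alpha_0$ by a differential operator with constant coefficients. Integrating against a test function on $K$ with integral $1$, we get $|\lambda|\le C\sup_K\|\alpha_0\|$. So $\Phi$ is finite.

If $\tau\in E_{H-1}(p)$, then $\lambda(\tau)=0$ for every cascade, and $\Phi=0$. Otherwise, choose $\lambda$ vanishing on $E_{H-1}(p)$ with $\lambda(\tau)>0$. Restrict the maps given by Lemma~\ref{lemma_corr}(ii) to the bounded set $K$ and multiply them by a small positive constant. This shows that $\Phi>0$.

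\emph{Step~2. The upper bound in {\rm(a)}.}
Call a curve a $j$-trajectory if it is a trajectory of the system with control vector fields $f_I$, $I\in S_j$. Since $E_k$ has constant rank, $\gamma$ is a $k$-trajectory with finite effort.

Divide a $(j+1)$-trajectory with effort $L$ into at most $L/\delta^2+1$ arcs with effort at most $\delta^2$. By Lemma~\ref{lemma_NSW}, each arc can be replaced by a $j$-trajectory with the same end points and effort at most $C\delta$. The new curve lies within $C\delta$ of the old one and has effort at most $C(L/\delta+\delta)$. Applying this $k$ times, with $\delta=c\rho$ and $c$ small, we obtain $J_\rho(\gamma)\le C\rho^{-k}$.

\emph{Step~3. The effort needed to cross a short part of the tube.}
Extend $\gamma$ slightly beyond its ends as an embedded $C^2$ curve. For small $\rho$, each $x\in T_\rho$ has a unique nearest point $\gamma(s(x))$ on the extended curve, and $s$ is continuous.

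Fix $1\le k\le H$ and $0\le t'<t''\le\ell$; in this step, $k$ need not be the level of $\gamma$. For each $\rho$, take any trajectory in $T_\rho$ going from $\{s=t'\}$ to $\{s=t''\}$, and let $L_\rho$ be its effort. Let $\sigma_\rho(t)$ be the effort spent until $s$ first equals $t$. For $R>0$ and $t\in(t',t'')$, put
$$
\zeta_R(t)=\liminf_{\rho\to0}\frac{\rho^{k-1}}R\big(\sigma_\rho(t+R\rho)-\sigma_\rho(t)\big).
$$
The function $\sigma_\rho$ is nondecreasing, with values in $[0,L_\rho]$. Hence $\zeta_R$ is nonnegative and measurable, and
$$
\int_{t'}^{t''-R\rho}\big(\sigma_\rho(t+R\rho)-\sigma_\rho(t)\big)\,dt\le R\rho L_\rho.
$$
Fatou's lemma gives
\begin{equation}\label{fatou}
\liminf_{\rho\to0}\rho^kL_\rho\ge\int_{t'}^{t''}\zeta_R(t)\,dt.
\end{equation}

Now fix $t$, and put $p=\gamma(t)$, $\tau=\dot\gamma(t)$. Let $\lambda,\Omega,\alpha_j$ be as in Lemma~\ref{lemma_corr}(i). Suppose that $\Omega$ contains a compact neighborhood $\mathcal K$ of the set $\{y:\dist(y,[0,R\tau])\le1\}$, and that $\|\alpha_0\|\le\Lambda$ on $\mathcal K$, where $\Lambda>0$. We claim that
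\begin{equation}\label{local}
\zeta_R(t)\ge\frac1\Lambda\Big(\lambda(\tau)-\frac{2|\lambda|}R\Big).
\end{equation}
Consider the arc of the trajectory that ends when $s$ first equals $t+R\rho$ and begins at the last earlier moment with $s=t$. Its effort is at most $\sigma_\rho(t+R\rho)-\sigma_\rho(t)$, and $t\le s\le t+R\rho$ along it. In the variable $y=(x-p)/\rho$, this arc lies in $\mathcal K$ for small $\rho$. It starts within distance $1$ of the origin and ends within distance $1+o(1)$ of $R\tau$.

Let $v_\rho$ be given by Lemma~\ref{lemma_corr}(i). Along the arc, the function $V(x)=\rho\,v_\rho((x-p)/\rho)$ increases by at least
$$
\rho^{1-k}\big(R\lambda(\tau)-2|\lambda|-o(1)\big).
$$
On the other hand, $(f_iV)(p+\rho y)=(f_i^\rho v_\rho)(y)$, so $|\dot V|\le(\Lambda+O(\rho))|u|$. This proves~\eqref{local}.

\emph{Step~4. The lower bound in {\rm(a)}, and part {\rm(c)}.}
For level $0$, the bound $J_\rho\ge c$ follows from $\gamma(0)\ne\gamma(\ell)$. Let the level be $k\ge1$. Then $\dist(\dot\gamma,E_{k-1}(\gamma))\ge d>0$ on some interval $[t',t'']$. For each $t$ in this interval, choose a unit covector $\lambda$ vanishing on $E_{k-1}(p)$ with $\lambda(\tau)\ge d$. Lemma~\ref{lemma_corr}(ii) and~\eqref{local} with $R=4/d$ give $\zeta_R(t)>0$. By~\eqref{fatou},
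\begin{equation}\label{order}
\liminf_{\rho\to0}\rho^kL_\rho>0
\end{equation}
for any trajectories in $T_\rho$ going from $\{s=t'\}$ to $\{s=t''\}$. Every trajectory from $\gamma(0)$ to $\gamma(\ell)$ in $T_\rho$ contains such an arc, which can be chosen inside $\{t'\le s\le t''\}$. This proves~(a).

Let $k=H$. On $[t',t'']$, the vector $\dot\gamma$ does not belong to $E_0$, and the $f_i$ are independent. Hence there is a $d'>0$ such that $\dist(\sum_iu_if_i(p),\R\tau)\ge d'$ for all $|u|=1$ and all $t\in[t',t'']$. A constant control with effort $3\rho/d'$, applied at a point within $\rho$ of $p=\gamma(t)$, therefore brings the state to a distance at least $2\rho-o(\rho)$ from $\gamma$, uniformly in $t$. This is outside $T_\rho$. So each maneuver on the arc above has effort at most $3\rho/d'$, and~\eqref{order} gives $M_\rho\ge c\rho^{-H-1}$. The upper bound in~(c) is Theorem~\ref{thm_upper}.

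\emph{Step~5. The lower bound in~\eqref{limit}.}
Apply Step~3 with $k=H$ and $[t',t'']=[0,\ell]$ to trajectories with $L_\rho\le J_\rho+1$. Fix $t\in(0,\ell)$ with $\tau\notin E_{H-1}(p)$, and take a cascade on $K(p,\tau)$ with $\|\alpha_0\|\le1$.

The quadratic form $Q_\tau(y)=\dist(y,\R\tau)^2$ is positive definite on $E_{H-1}(p)$. Let $\Pi$ be the $Q_\tau$-orthogonal projection onto this subspace, so that $Q_\tau(\Pi y)\le Q_\tau(y)$. For $\mu\in(0,1)$, the maps
$$
y\mapsto\mu^j\alpha_j(\mu\Pi y),\qquad j=0,\dots,H,
$$
are defined on $\Omega=\{\mu^2Q_\tau<1\}$. They satisfy~\eqref{cascade}, because $\Pi$ is the identity on $E_{H-1}(p)$. So~\eqref{local} holds with $\Lambda=1$ and with $\mu^H\lambda$ in place of $\lambda$.

Let $R\to\infty$ through the integers, then let $\mu\to1$, and take the supremum over the cascades. We obtain
$$
\liminf_{R\to\infty}\zeta_R(t)\ge\Phi(\gamma(t),\dot\gamma(t)).
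$$
This also holds when $\tau\in E_{H-1}(p)$, since then $\Phi=0$. Applying Fatou's lemma in $R$ to~\eqref{fatou}, we conclude that
\begin{equation}\label{lower}
\liminf_{\rho\to0}\rho^HJ_\rho(\gamma)\ge\mathcal I^*,
\end{equation}
where $\mathcal I^*$ is the upper Lebesgue integral of $\Phi(\gamma,\dot\gamma)$ over $[0,\ell]$.

\emph{Step~6. The upper bound in~\eqref{limit}.}
For $x\in T_\rho$, let $V_\rho(x)$ be the infimum of the effort needed to steer $\gamma(0)$ to $x$ inside $T_\rho$. By the Chow--Rashevskii theorem, $V_\rho$ is finite and continuous. For a constant unit vector $u$, it changes by at most $|s|$ along the flow of $\sum_iu_if_i$ in a short time $s$. Passing to the limit in the difference quotients, we see that the distributions $f_iV_\rho$ are bounded functions and
\begin{equation}\label{eik}
\sum_{i=1}^m(f_iV_\rho)^2\le1\quad\text{a.e. in }T_\rho.
\end{equation}

Fix $\eta\in(0,\frac12)$ and a smooth probability density $\psi$ supported in $\{|y|<\eta\}$. Put
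$$
\bar V_\rho(t)=\int V_\rho(\gamma(t)+\rho y)\,\psi(y)\,dy.
$$
Theorem~\ref{thm_upper}, applied with radius $\rho/2$ to the segment from $\gamma(t)$ to $\gamma(t)+\rho y$, gives $|\bar V_\rho(t)-V_\rho(\gamma(t))|\le C\rho^{1-H}$. Therefore,
\begin{equation}\label{avg}
\rho^HJ_\rho(\gamma)=\int_0^\ell\rho^H\bar V_\rho'(t)\,dt+O(\rho).
\end{equation}

Fix $t\in(0,\ell)$, with $p$ and $\tau$ as before. Put $v_\rho(y)=\rho^{-1}V_\rho(p+\rho y)$, and define the distributions $A_j(Y)$ as in~\eqref{key}. Their domain always contains the open unit ball. For small $\rho$, it contains any given compact subset of the cylinder $\mathcal C=\{y:\dist(y,\R\tau)<1\}$.

For each section $Y$ of $E_j$, the distributions $A_j(Y)$ are bounded on compact subsets of $\mathcal C$, uniformly in $\rho$, as functionals on test functions with the $C^j$ norm. For $j=0$ this is~\eqref{eik}. The induction step follows from~\eqref{key}, because each section of $E_{j+1}$ is a smooth combination of sections of $E_j$ and their brackets. The constant field $\tau=\sum_I(\mathcal F^+\tau)_If_I$ is a section of $E_H$, and
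$$
\rho^H\bar V_\rho'(t)=\langle A_H(\tau),\psi\rangle.
$$
On the support of $\psi$, the preceding bounds depend only on finitely many derivatives of the $f_i$ and of $\mathcal F^+$. Thus $\rho^H\bar V_\rho'(t)$ is bounded uniformly in both $t$ and $\rho$.

Choose a subsequence along which $\rho^H\bar V_\rho'(t)$ tends to its upper limit $\zeta(t)$. Passing to a further subsequence, we may assume that $A_j(Y)$ converges in the sense of distributions on $\mathcal C$ for every $j\le H$ and every $Y$ in a local frame of $E_j$. For a smooth coefficient $a$, we have $a(p+\rho y)\to a(p)$ locally uniformly with all derivatives. So the limit exists for every section $Y$ and is a linear function of $Y(p)$. We denote it by $\alpha_j(Y(p))$.

By~\eqref{key}, the distributions $\alpha_j$ satisfy both relations in~\eqref{cascade}. By~\eqref{eik}, $\|\alpha_0\|\le1$ a.e. Moreover, $\alpha_H$ is the limit of the differentials $\rho^Hdv_\rho$, so $\partial_v\alpha_H(w)=\partial_w\alpha_H(v)$ for all $v,w\in\R^n$. Since $\alpha_H$ vanishes on $E_{H-1}(p)$, it follows that $\partial_v\alpha_H=0$ for $v\in E_{H-1}(p)$.

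The mollified maps $\tilde\alpha_j(y)=\langle\alpha_j,\psi(\cdot-y)\rangle$ are smooth on $(1-\eta)\mathcal C$ and inherit all these properties. In particular, $\tilde\alpha_H$ is constant on $(1-\eta)K(p,\tau)$, and $\tilde\alpha_H(0)(\tau)=\zeta(t)$. Hence the maps
$$
y\mapsto(1-\eta)^j\,\tilde\alpha_j\big((1-\eta)y\big),\qquad j=0,\dots,H,
$$
form a cascade on $K(p,\tau)$ that is admissible in~\eqref{Phi}. We conclude that
$$
(1-\eta)^H\zeta(t)\le\Phi(\gamma(t),\dot\gamma(t))\quad\text{for every }t\in(0,\ell).
$$

The function $\zeta$ is measurable, and the integrands in~\eqref{avg} are uniformly bounded. By Fatou's lemma, $\limsup\rho^HJ_\rho\le\int_0^\ell\zeta\,dt$. Letting $\eta\to0$, we obtain
$$
\limsup_{\rho\to0}\rho^HJ_\rho(\gamma)\le\mathcal I_*,
$$
where $\mathcal I_*$ is the lower Lebesgue integral of $\Phi(\gamma,\dot\gamma)$. Together with~\eqref{lower}, this gives $\mathcal I^*=\mathcal I_*$, and the common value is finite by Theorem~\ref{thm_upper}. Thus $\Phi(\gamma,\dot\gamma)$ is integrable and~\eqref{limit} holds. \hfill$\square$

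\begin{thebibliography}{99}

\bibitem{ABM}
{\sc Alvarez, O., Bardi, M., and Marchi, C.}
\newblock Multiscale problems and homogenization for second-order Hamilton--Jacobi equations.
\newblock {\em J. Differential Equations 243\/} (2007), 349--387.

\bibitem{BJR}
{\sc Bella\"{\i}che, A., Jean, F., and Risler, J.-J.}
\newblock Geometry of nonholonomic systems.
\newblock In {\em Robot Motion Planning and Control}, J.-P. Laumond, Ed., Lecture Notes in Control and Information Sciences 229. Springer, 1998.

\bibitem{BG}
{\sc Boizot, N., and Gauthier, J.-P.}
\newblock Motion planning for kinematic systems.
\newblock arXiv:1203.5623 (2012).

\bibitem{DN}
{\sc Dawson, C.~M., and Nielsen, M.~A.}
\newblock The Solovay--Kitaev algorithm.
\newblock {\em Quantum Information and Computation 6\/} (2006), 81--95.

\bibitem{GZa}
{\sc Gauthier, J.-P., and Zakalyukin, V.}
\newblock On the motion planning problem, complexity, entropy, and nonholonomic interpolation.
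\newblock {\em J. Dynamical and Control Systems 12\/} (2006), 371--404.

\bibitem{GZ18}
{\sc Grushkovskaya, V., and Zuyev, A.}
\newblock Obstacle avoidance problem for second degree nonholonomic systems.
\newblock In {\em Proc. 57th IEEE Conf. on Decision and Control\/} (2018), pp.~1500--1505; arXiv:1811.09120.

\bibitem{GZ23}
{\sc Grushkovskaya, V., and Zuyev, A.}
\newblock Motion planning and stabilization of nonholonomic systems using gradient flow approximations.
\newblock arXiv:2301.07205 (2023).

\bibitem{Jean96}
{\sc Jean, F.}
\newblock The car with $n$ trailers: characterization of the singular configurations.
\newblock {\em ESAIM Control Optim. Calc. Var. 1\/} (1996), 241--266.

\bibitem{Jean01}
{\sc Jean, F.}
\newblock Complexity of nonholonomic motion planning.
\newblock {\em International Journal of Control 74}, 8 (2001), 776--782.

\bibitem{Jean03}
{\sc Jean, F.}
\newblock Entropy and complexity of a path in sub-Riemannian geometry.
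\newblock {\em ESAIM Control Optim. Calc. Var. 9\/} (2003), 485--508.

\bibitem{JP}
{\sc Jean, F., and Prandi, D.}
\newblock Complexity of control-affine motion planning.
\newblock arXiv:1309.2571 (2013).

\bibitem{LJTM}
{\sc Laumond, J.-P., Jacobs, P.~E., Ta\"{\i}x, M., and Murray, R.~M.}
\newblock A motion planner for nonholonomic mobile robots.
\newblock {\em IEEE Transactions on Robotics and Automation 10}, 5 (1994), 577--593.

\bibitem{Liu}
{\sc Liu, W.}
\newblock An approximation algorithm for nonholonomic systems.
\newblock {\em SIAM Journal on Control and Optimization 35}, 4 (1997), 1328--1365.

\bibitem{MP}
{\sc Motta, M., and Prandi, D.}
\newblock Asymptotics of motion planning complexity for control-affine systems.
\newblock arXiv:2511.17130 (2025).

\bibitem{NSW}
{\sc Nagel, A., Stein, E.~M., and Wainger, S.}
\newblock Balls and metrics defined by vector fields I: Basic properties.
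\newblock {\em Acta Mathematica 155\/} (1985), 103--147.

\bibitem{PR}
{\sc Pasillas-L\'epine, W., and Respondek, W.}
\newblock On the geometry of Goursat structures.
\newblock {\em ESAIM Control Optim. Calc. Var. 6\/} (2001), 119--181; arXiv:math/9911101.

\end{thebibliography}
\end{document}
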